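# How fast a silent group can agree about its enemy

Claude

*Autonomous unpublished manuscript*

**Significance.** Hunters who cannot talk may coordinate by watching their prey. If each watches from a different place, the prey can try to divide them. We show that their ability to resist depends on a simple test of their sensors. The test determines how long agreement takes and, in a coordination game, how much the enemy must care about its own goals before the hunters can rely on it.

**Abstract.** A team that cannot communicate can coordinate through its opponent's behavior, provided that everyone sees the same thing. We remove that proviso. An opponent mixes among finitely many moves, and each member of a fixed team takes $n$ looks through its own finite sensor. The members must distinguish two given mixtures and must nearly agree under every mixture. The best worst-case error always falls into one of three classes, which linear programming identifies. In the first it is $O(n^{-1/(2r)})$ for an integer *depth* $r$, and this order is exact if every combination of signals is possible under every move. In the second its exact order is $1/\log n$. In the third it does not vanish. Every case occurs with two members who could each decide alone with exponentially small error. Depth also governs Falco's witness game. With finitely many types, quadratic losses and lying costs, and noiseless private sensors that each distinguish the honest actions, the opponent's stake needed for full-information performance has order $\eta^{1-2^{1-r}}$, where $\eta\ge1$ weights coordination. This holds whenever some member's own observation can leave every type possible. With a common signal the required stake is bounded.

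---

Among Sun Tzu's instructions for meeting an opponent is this one: "If his forces are united, separate them" (1). Falco recently showed that a silent team can be united by its enemy (2). The enemy, called the *witness*, reacts to a fact that no member knows alone. Its reaction, the *tell*, lets the team act as if fully informed once the witness's stake in its own task passes a threshold. That theory assumes that every member sees the same tell. We ask what happens when each member sees the witness separately and the witness can follow Sun Tzu's advice.

Picture two hunters listening for an animal that rests or runs along either of two trails. Each hunter hears her own trail twice as well as the other one. Either hunter alone soon learns whether the animal is resting or in full flight. Agreeing is much harder. A little running on the first trail sounds to the first hunter like twice as much on the second. That, in turn, sounds to the second hunter like four times as much on the first. About $\log n$ such doublings lead from a trace too faint to notice in $n$ looks to full flight. Somewhere along this chain, the hunters' responses must differ by about $1/\log n$.

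The hunters can attain this bound by responding to the logarithm of what they hear. We show that theirs is one of only three possible situations. Agreement comes at a polynomial rate, at this logarithmic rate, or never, and within the first class an integer sets the exponent. We then show that the same integer determines the order of the stake at which an enemy seen in private becomes a reliable relay.

### Private tells

**Definition 1 (Private tells).** The witness has a finite set $X$ of moves and chooses a *posture* $w\in W=\Delta(X)$. A team of $N\ge2$ members takes $n$ looks. At each look, independently, a move $x$ is drawn from $w$ and signals are drawn from a kernel $K(y_1,\dots,y_N\mid x)$ on finite alphabets. Member $i$ sees only its own signals, each of which has law $K_iw$. The sensors are *fallible* if every entry of $K$ is positive. We write $n=\infty$ for the noiseless case, in which member $i$ sees $K_iw$ itself.

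Signals may be correlated across members. A common tell is the case $y_1=\dots=y_N$.

**Assumption 1 (Silence).** Members fix their rules in advance, the witness knows those rules, and no messages are sent.

All our constructions are deterministic. All our lower bounds hold even if the members share a random coin hidden from the witness.

**Definition 2 (Agreement error).** Fix postures $p\ne q$. Each member chooses a response $A_i\in[0,1]$ from its own looks. Responses should be $0$ under $p$, $1$ under $q$, and close to one another under every posture. The least achievable error is

$$
\mathcal E_n=\inf_{\text{rules}}\ \max\Big\{\max_i\mathbb E_pA_i,\ \ \max_i\mathbb E_q(1-A_i),\ \ \sup_{w\in W}\max_{i,i'}\mathbb E_w|A_i-A_{i'}|\Big\}.
$$

This also covers yes-or-no decisions made with a shared coin. If each member compares $A_i$ with one shared uniform number, two members split with probability $\mathbb E|A_i-A_{i'}|$.

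### What separated members can measure together

A *reading* of member $i$ is a function $g(x)=\sum_yK_i(y\mid x)h(y)$. The member estimates $g\cdot w$ without bias by the average $\hat g$ of $h$ over its looks. Its readings form a subspace $U_i\subseteq\mathbb R^X$ containing the constants.

A function on $S\subseteq X$ is *calibrated on $S$* if every member has a reading equal to it on $S$. Put

$$
V(S)=\sum_{i=1}^N\{v\in\mathbb R^X:\ \operatorname{supp}v\subseteq S,\ K_iv=0\}.
$$

These are the sums of changes within $S$, each invisible to some member. A row space is the orthogonal complement of a kernel, so the functions calibrated on $S$ form the orthogonal complement of $V(S)$ in $\mathbb R^S$.

Calibrated readings may show that certain moves are not being used. Once those moves are excluded, further readings become calibrated. Depth counts the rounds of this reasoning.

**Definition 3 (Depth and links).** Set $F_0=W$ and $S_0=X$. For $j\ge1$, let

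$$
F_j=\{w\in W:\ w-p\in V(S_{j-1})\},\qquad S_j=\bigcup_{w\in F_j}\operatorname{supp}w .
$$

The *depth* $r(p,q)$ is the least $j$ with $q\notin F_j$, or $\infty$ if there is none. An *exact step* joins postures $w,w'$ with $K_iw=K_iw'$ for some $i$. Two postures are *linked* if finitely many exact steps join them.

The sets $F_j$ and $S_j$ decrease, and they stabilize as soon as $S_j=S_{j-1}$. A finite depth is therefore at most $|X|$. While $q\in F_j$, starting from $q$ gives the same sets, so depth is symmetric. Linked postures have infinite depth, because a chain from $p$ that lies in $F_{j-1}$ has all its steps in $V(S_{j-1})$ and hence lies in $F_j$.

### What earlier work explains

Table 1 lists the closest results. Chains of indistinguishable situations are the classical obstacle to common knowledge (3, 4). Varghese and Lynch used them to bound disagreement in randomized coordinated attack (5), and Aamand et al. use them for replicable tests (6). Our lower bounds use the same idea. The new task is to find the cheapest chain for an arbitrary collection of sensors, together with a rule that matches it.

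**Table 1. Neighboring settings.**

| Setting | Closest theory | What is known |
|---|---|---|
| Everyone sees one tell | Witness game (2) | In the Gaussian team, the threshold does not depend on the coordination weight |
| Finitely many hypotheses, each identifiable by every member | Common learning (7, 8) | With finite signals, common learning occurs at an exponential rate |
| Independent samples from one distribution, with a shared coin | Replicable testing (6, 9) | Coin testing has disagreement of order $n^{-1/2}$, our depth-one rate |
| A malicious sender uses a broadcast channel | Consensus capacity (10) | Positive capacity requires a common part of the outputs; an example has polynomially small error at zero capacity |

Definition 3 adapts facial reduction (11), and Sturm's error bounds (12) are a precedent for an exponent controlled by a number of reduction steps. Our test for links is a reversible form of the reachability criterion for continuous Petri nets (13). To our knowledge, the classification of agreement rates and the threshold law below are new.

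## Results

Throughout, $\|\cdot\|$ is the $\ell^1$ norm. Positive constants $c,C$ may change from line to line. They depend on the fixed data of the model, but not on $n$ or on the parameters $\eta,\theta,k$ introduced below.

### The three speeds of agreement

**Theorem 1 (Speed of agreement).** Fix any finite sensors and postures $p\ne q$, and let $r=r(p,q)$. Exactly one of the following cases applies, and its bounds hold for all finite $n\ge2$.

(a) *The depth is finite.* Then $\mathcal E_n\le Cn^{-1/(2r)}$. If the sensors are fallible, also $\mathcal E_n\ge cn^{-1/(2r)}$.

(b) *The depth is infinite and the postures are not linked.* Then $c/\log n\le\mathcal E_n\le C/\log n$.

(c) *The postures are linked.* Then $\mathcal E_n\ge c$.

The case and the depth can be determined by polynomially many linear programs.

*Proof idea.* In (a), the team runs $r$ nested tests. Each is calibrated only on the moves that pass the earlier tests, so each needs a wider tolerance than the one before. Widening by a factor $k$ at every level limits disagreement to order $1/k$. The tolerances must span the range from sampling noise to order one, which gives $k^r=\sqrt n$. The witness can climb the same levels in $O(k)$ steps each. In (b), all members can detect the moves outside a certain set, but may judge their frequency differently by a constant factor. A logarithmic response makes that factor nearly harmless. The full proof is in *Materials and Methods*. ∎

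**Proposition 1 (Every case occurs).** Every finite depth, and each of cases (b) and (c), occurs for two members with fallible, conditionally independent sensors and $K_ip\ne K_iq$ for both members.

*Proof.* Arrange moves in levels $1,\dots,r+1$. Each level $j<r$ has two moves, and each of the last two levels has one. Let $q$ be the move at level $r$ and $p$ the move at level $r+1$. Let $I_j$ be the indicator of level $j$. For $1\le j<r$, let $\sigma_j$ equal $+1$ and $-1$ on the two moves of level $j$ and zero elsewhere, and put $\sigma_0=0$. Take

$$
U_1=\operatorname{span}\{1,\ I_j:\ j\le r\},\qquad U_2=\operatorname{span}\{1,\ I_j+\sigma_{j-1}:\ j\le r\}.
$$

To realize either space, call its nonconstant generators $g_1,\dots,g_r$. Give signal $j$ probability $(2+g_j(x))/(4r)$, and give the remainder to signal $0$.

On the levels $\ge j$, only $1$, $I_j$ and their combinations are calibrated, since every other reading of member 2 varies within some level. Thus $F_j$ consists of the postures supported above level $j$, and the depth is $r$.

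For the hunters, let the moves be rest and the two trails. Let the probabilities of hearing a sound be $(0.1,0.5,0.3)$ for the first hunter and $(0.1,0.3,0.5)$ for the second. Only constants are calibrated on $X$, so every pair of postures has infinite depth. No exact step leaves pure rest, which gives (b). Any two postures of full support are linked, by Lemma 2 below, and choosing a pair that both hunters distinguish gives (c). ∎

In each example, either member alone can distinguish $p$ from $q$ with exponentially small error. The slow rates come entirely from the need to agree.

### Agreeing that the witness lies

The logarithmic rate appears even when the tell is common. Suppose that in each of $n$ rounds a fact $\varphi$ is drawn independently from a full-support prior $P$ on a finite set $\Phi$ with $|\Phi|\ge2$. The witness makes a public report $y\in\Phi$ through a fixed channel of its choice. Member $i$ can check the report against a private observation with finite law $Q_i(\cdot\mid\varphi)$. Let $p$ be honest reporting, and let $q$ be *babbling*, in which $y\sim P$ independently of $\varphi$.

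**Corollary 1 (Private checks on a public tell).** Suppose that for each $i$ the laws $Q_i(\cdot\mid\varphi)$ are distinct. Suppose also that only constant functions of $\varphi$ belong to all the spaces $H_i=\operatorname{span}_o Q_i(o\mid\cdot)$. Then the agreement error for honesty against babbling has exact order $1/\log n$.

*Proof.* Take the moves to be all maps $x:\Phi\to\Phi$. Postures then generate exactly the reporting channels. Honesty is the identity map, and babbling is a product posture of full support.

A reading of member $i$ has the form $\sum_\varphi P(\varphi)G_i(\varphi,x(\varphi))$, with $G_i(\cdot,y)\in H_i$. Suppose one function is a reading of every member. Changing $x$ at a single point shows that $G_i(\cdot,y)-G_i(\cdot,y')$ is the same for all $i$, and is therefore constant. So $G_i$ is a function of $\varphi$ plus a function of $y$, and the reading has the same mean under $p$ and $q$. Hence $q\in F_1$, so $S_1=X$ and the depth is infinite.

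On the other hand,

$$
g_i(x)=\sum_\varphi P(\varphi)\,\|Q_i(\cdot\mid x(\varphi))-Q_i(\cdot\mid\varphi)\|_2^2
$$

is a reading of member $i$: up to a constant, it is the mean of $\|Q_i(\cdot\mid y)\|_2^2-2Q_i(o_i\mid y)$. It is nonnegative and vanishes only at the identity. No exact step can therefore leave $p$, and Theorem 1(b) applies. ∎

The hypotheses hold for two members with generic binary observations whenever $|\Phi|\ge3$. Each member then needs $O(\log(1/\varepsilon))$ rounds to recognize babbling with error $\varepsilon$. Agreement to within $\varepsilon$ takes $\exp(\Theta(1/\varepsilon))$ rounds.

### The full-information threshold with private tells

We now give the witness the incentives of ref. 2. The group fact $\varphi$ has a full-support prior on a finite set $\Phi\subset\mathbb R$ with $|\Phi|\ge2$. Members may hold finite private observations $o_i$, which may jointly determine $\varphi$. The team commits to its rules. The witness sees $\varphi$ and chooses $w$. Given $w$, the looks are independent of $\varphi$ and the observations. Members then take real actions and suffer the loss used in Corollary 1 of ref. 2,

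$$
\sum_i(a_i-\varphi)^2+\eta\sum_{i<i'}(a_i-a_{i'})^2,\qquad \eta\ge1 .
$$

Full information gives zero loss. Write $L(w,\varphi)$ for the expected loss given $w$ and $\varphi$. The witness maximizes $L(w,\varphi)-\theta d(w,\varphi)$, where $\theta>0$ is its stake ratio and $d$ is its task regret. We assume the following.

- **(B1)** The regret $d$ is continuous and lies between positive constant multiples of $\|w-b(\varphi)\|^{2\beta}$, for some $\beta>0$ and favorite postures $b(\varphi)$.
- **(B2)** Each member can distinguish the favorites: for every $i$, the laws $K_ib(\varphi)$ are distinct.
- **(B3)** Some member, say member 1, has a private observation that is possible under every $\varphi$.

Quadratic regret has $\beta=1$. A witness that has a unique favorite move and pays a fixed regret for each other move has $\beta=1/2$.

Let $r$ be the largest depth between two favorites. Define

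$$
\Lambda=\max\Big\{\eta^{\,1-(1+\beta)^{1-r}},\ \ \eta\, n^{-1/m}\Big\},\qquad m=\frac{(1+\beta)^r-1}{\beta},
$$

when $r$ is finite, and $\Lambda=\eta$ when $r=\infty$.

**Theorem 2 (Threshold law).** Under (B1)–(B3), the following hold for all $1\le n\le\infty$ and $\eta\ge1$.

(a) If $\theta\ge C\Lambda$, a deterministic policy has expected loss at most $C\eta\exp(-cn^{1/|X|})$ against every best response. For $n=\infty$ its loss is zero, and $w=b(\varphi)$ is the unique best response.

(b) If $\theta\le c\Lambda$, and either $n=\infty$ or the sensors are fallible, every policy has expected loss at least $c$ against every best response.

*Proof idea.* The team can afford disagreement only where causing it is expensive for the witness. Near an honest posture, each tolerance must therefore be a higher power of the next one. This changes the exponents of Theorem 1 but leaves its nested tests and its chain intact. The full proof is in *Materials and Methods*. ∎

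With a common noiseless tell the depth is one, and the threshold stays bounded as coordination becomes more important. Theorem 2 shows that depth one is also necessary for this (Table 2).

**Table 2. Consequences of depth, up to constants.**

| Depth | Looks needed for agreement error $\varepsilon$ (fallible sensors) | Stake threshold ($n=\infty$, quadratic regret) |
|---|---|---|
| $1$ | $\varepsilon^{-2}$ | $1$ |
| $2$ | $\varepsilon^{-4}$ | $\eta^{1/2}$ |
| finite $r$ | $\varepsilon^{-2r}$ | $\eta^{1-2^{1-r}}$ |
| infinite, not linked | $\exp(\Theta(1/\varepsilon))$ | $\eta$ |
| linked | none suffices for small $\varepsilon$ | $\eta$ |

### Scope and open questions

The team and the alphabets are fixed, and rates and thresholds are determined up to constants. Theorem 2 concerns finitely many types, whereas the solved example of ref. 2 is Gaussian. The lower bounds use the witness's freedom to choose any mixture. Our examples of finite depth above one rely on exact relations between sensors, while the hunters' logarithmic rate survives small changes to theirs.

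The lower bound in Theorem 1(a) needs some condition such as fallibility, because a fully common tell gives exponentially small error. The exact rate at finite depth for sensors that are not fallible remains open.

## Discussion

*For an engineer*, accurate sensors on every vehicle do not ensure that a silent formation holds together. What matters is whether the vehicles measure the same quantity under every maneuver available to the opponent. One such quantity that separates the hypotheses gives depth one. Without one, a fixed mismatch in gain can raise the required observation time from quadratic to exponential in $1/\varepsilon$.

*For an economist*, private observation gives a hostile informant a second way to do harm. It can mislead the organization, and it can split it. In the noiseless game, deterring the first takes a bounded stake. Unless the depth is one, deterring the second takes a stake that grows without bound with the value of coordination.

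## Materials and Methods

Each construction uses finitely many readings, chosen independently of $n,\eta,\theta$ and $k$. Let $\xi$ be the largest of their errors $|\hat g-g\cdot w|$. It is bounded by a constant and is zero when $n=\infty$. For finite $n$, Hoeffding's inequality gives, uniformly in $w$,

$$
\Pr{}_w(\xi>t)\le Ce^{-cnt^2}. \tag{1}
$$

In particular, every moment of $\sqrt n\,\xi$ is bounded.

Given a finite $r$, an exponent $\beta\ge0$ and a number $k\ge1$, define tolerances $e_0\le e_1\le\dots\le e_r$ by

$$
e_r=1,\qquad e_{j-1}=e_j^{1+\beta}/k. \tag{2}
$$

Theorem 1 uses $\beta=0$, with the convention $0^0=1$.

### Geometry of exact steps

**Lemma 1 (Separation).** Let $p\in\Delta(S)$, and let $Z\subseteq\mathbb R^S$ be a subspace of vectors with zero sum. Let $S'$ be the union of the supports of the points of $\Delta(S)\cap(p+Z)$. Then some $f\in\mathbb R^S$ orthogonal to $Z$ is zero on $S'$ and at least $1$ on $S\setminus S'$.

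*Proof.* The linear program $\max\{w(S\setminus S'):w\ge0,\ w-p\in Z\}$ has value zero. Duality gives $f\perp Z$ with $f\ge\mathbf 1_{S\setminus S'}$ and $f\cdot p=0$. Then $f\cdot w=0$ for every feasible $w$, so $f$ vanishes on $S'$. ∎

**Lemma 2 (Sliding).** Suppose $w,w'\in W$ are both at least $t>0$ at every move in $S$, and $w'-w\in V(S)$. Then at most $C(1+\|w'-w\|/t)$ exact steps join them, staying within $C\|w'-w\|$ of $w$.

*Proof.* Write $w'-w=\sum_iv_i$, where $\operatorname{supp}v_i\subseteq S$, $K_iv_i=0$ and $\sum_i\|v_i\|\le C\|w'-w\|$. One constant serves for all of the finitely many sets $S$. Let $R=\lceil\sum_i\|v_i\|/t\rceil$. Add $v_1/R,\dots,v_N/R$ in turn, and repeat $R$ times.

Each intermediate point differs from a point of the segment $[w,w']$ only on $S$, and by at most $t$. It is therefore nonnegative. Its entries sum to one, because $K_iv_i=0$ forces $v_i$ to have zero sum. ∎

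Call $T\subseteq X$ *evident* if every member has a nonnegative reading that vanishes exactly on $T$. The set $X$ is evident. Adding readings shows that intersections of evident sets are evident. Let $T(p)$ be the smallest evident set containing $\operatorname{supp}p$.

**Lemma 3 (Test for links).** Postures $p,q$ are linked if and only if $T(p)=T(q)$ and $q-p\in V(T(p))$.

*Proof.* A step invisible to member $i$ preserves the mean of each of its readings. An exact step therefore cannot leave an evident set. If $p$ and $q$ are linked, the whole chain is supported in $T(p)$. This gives $q-p\in V(T(p))$ and $T(q)\subseteq T(p)$, and the reverse inclusion follows by symmetry.

For the converse, start at $z=p$. Whenever some $w\in W$ and some $i$ satisfy $K_iw=K_iz$ and $\operatorname{supp}w\not\subseteq\operatorname{supp}z$, replace $z$ by $(z+w)/2$. This is an exact step that enlarges the support, so the process stops within $|X|$ rounds. At that point Lemma 1, with $S=X$ and $Z=\ker K_i$ for each $i$, shows that $\operatorname{supp}z$ is evident. Since $z$ is linked to $p$, its support is exactly $T(p)$.

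Obtain $z'$ from $q$ in the same way. Under the stated conditions, $z$ and $z'$ both have support $T(p)$ and differ by an element of $V(T(p))$. Lemma 2 links them. ∎

### The witness's attack

For any rules with integrable real actions, possibly using private and shared coins, put

$$
M(w)=\mathbb E_wa_1,\qquad D(w)=\max_{i,i'}\mathbb E_w|a_i-a_{i'}|.
$$

**Lemma 4 (One step).** There is $c_0>0$ such that

$$
|M(w)-M(w')|\le C\,[D(w)+D(w')]
$$

whenever $w,w'$ form an exact step, and also whenever the sensors are fallible and $\|w-w'\|\le c_0n^{-1/2}$.

*Proof.* In an exact step, some $a_i$ has the same law under both postures. The triangle inequality gives the claim.

Now let the sensors be fallible, and let $\kappa$ be the least entry of $K$. The law of one pair $(y_1,y_2)$ is $\kappa$ times the product of its marginals plus $1-\kappa$ times another coupling of those marginals. Its maximal correlation, the largest correlation between a function of $y_1$ and a function of $y_2$, is thus at most $1-\kappa$. Witsenhausen proved that $n$ independent copies of a pair have the same maximal correlation as one copy (14). So if $f_1$ and $f_2$ are indicators determined by the looks of members 1 and 2 respectively,

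$$
\Pr{}_w(f_1\ne f_2)\ge\operatorname{Var}_w(f_1-f_2)\ge\kappa\operatorname{Var}_wf_1 .
$$

The relative entropy between the laws of member 1's looks under $w$ and $w'$ is at most $n\|w-w'\|^2/\kappa$. With $c_0=\sqrt{\kappa/2}$, Pinsker's inequality shows that $u=\mathbb E_wf_1$ and $u'=\mathbb E_{w'}f_1$ differ by at most $1/2$. They are then both at most $3/4$ or both at least $1/4$. In either case,

$$
|u-u'|\le4[u(1-u)+u'(1-u')]\le\frac4\kappa\big[\Pr{}_w(f_1\ne f_2)+\Pr{}_{w'}(f_1\ne f_2)\big].
$$

Fix all coins and apply this to $f_i=\mathbf 1\{a_i>s\}$. Integrate over $s\in\mathbb R$, and then average over the coins. ∎

**Lemma 5 (Paths).**

(a) If $r=r(p,q)$ is finite, there is a path from $p$ to $q$ made of $2r-1$ legs, of levels $1,2,\dots,r,\dots,2,1$. A leg of level $j$ has at most $Ce_j/e_{j-1}$ steps and stays within $Ce_j$ of one of $p,q$. Steps at level 1 have length at most $c_0e_0$. All other steps are exact.

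(b) If $r(p,q)=\infty$, there is $z\in W$ with the following property. For $u\in\{p,q\}$ and $l\ge0$, put $u_l=u+2^{-l}(z-u)$. Then at most $C$ exact steps join $u_{l+1}$ to $u_l$, staying within $C2^{-l}$ of $u$.

*Proof.* (a) By convexity, choose $z_j\in F_j$ with support $S_j$. For $u\in\{p,q\}$ and $0\le j<r$, define

$$
u^{(j)}=u+\frac1r\sum_{l=1}^je_l\,(z_{l-1}-u).
$$

This is a convex combination of postures. It lies within $2e_j$ of $u$, and it is at least $ce_l$ on $S_{l-1}$ for each $1\le l\le j$. The legs join consecutive points of the list

$$
p^{(0)},\dots,p^{(r-1)},\ q^{(r-1)},\dots,q^{(0)}.
$$

A leg of level 1 has length at most $2e_1$, and we cut it into equal straight steps.

For $j\ge2$, the ends of a leg of level $j$ differ by at most $2e_j$. Their difference is a multiple of $z_{j-1}-u$ when $j<r$, and a multiple of $q-p$ when $j=r$. Since $p,q,z_{j-1}\in F_{j-1}$, the difference lies in $V(S_{j-2})$. Both ends are at least $ce_{j-1}$ on $S_{j-2}$, so Lemma 2 supplies the leg.

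(b) Let $F$ and $S$ be the stable values of $F_j$ and $S_j$, and take $z\in F$ with support $S$. Both $p$ and $q$ lie in $F$, so $z-u\in V(S)$. The points $u_l$ and $u_{l+1}$ are at least $c2^{-l}$ on $S$ and differ by at most $2^{-l}$. Apply Lemma 2. ∎

### The team's defense

Let $\chi(t)=\min\{1,\max\{0,3t-1\}\}$. This ramp is zero up to $1/3$ and one from $2/3$ onward.

**Lemma 6 (Nested tests).** Suppose $r(p,q)\le r<\infty$. There are a constant $c_1>0$ and deterministic responses $A_i\in[0,1]$ such that, for every posture $w$ and every realization of the looks:

1. $A_i=0$ if $\|w-p\|+\xi\le c_1e_1$.
2. $A_i=1$ if $\|w-q\|+\xi\le c_1$.
3. $|A_i-A_{i'}|\le \dfrac Ck\Big(1+\dfrac{\xi}{e_0}\Big)\big(\|w-p\|+\xi\big)^\beta$.

*Proof.* Suppose first that $r(p,q)=r$. For $1\le j<r$, Lemma 1 gives $f_j$, calibrated on $S_{j-1}$, that is zero on $S_j$ and at least $1$ on $S_{j-1}\setminus S_j$. Both $p$ and $q$ are supported in $S_{r-1}$, and $q-p\notin V(S_{r-1})$. Hence some $f_r$ calibrated on $S_{r-1}$ has $f_r\cdot p=0$ and $f_r\cdot q=1$. If $r(p,q)<r$, pad this list at the front with zero functions and copies of $X$, and renumber.

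Extend each $f_j$ by zero outside $S_{j-1}$. Choose $g_{ij}\in U_i$ equal to $f_j$ on $S_{j-1}$, and set

$$
A_i=\max_{1\le j\le r}\chi(\hat g_{ij}/e_j).
$$

Write $h=\|w-p\|+\xi$ and $v_j=f_j\cdot w$. Since $g_{ij}\cdot p=f_j\cdot p=0$, both $|\hat g_{ij}|$ and $|v_j|$ are at most $Ch$. This proves property 1. Property 2 follows from $g_{ir}\cdot q=1=e_r$.

For property 3, note that $w(X\setminus S_{j-1})\le v_1+\dots+v_{j-1}$. Therefore

$$
|\hat g_{ij}-v_j|\le C(v_1+\dots+v_{j-1})+\xi .
$$

Let $J$ be the first index with $v_J>e_J$, or $J=r$ if there is none. For $j\le J$, the right side is at most $C(1+\xi/e_0)e_{j-1}$. Eq. 2 then gives

$$
|\chi(\hat g_{ij}/e_j)-\chi(v_j/e_j)|\le C(1+\xi/e_0)\,e_j^\beta/k .
$$

Both ramps vanish unless $e_j\le Ch$. The difference is thus at most $\delta=C(1+\xi/e_0)h^\beta/k$.

Put $\bar A=\max_{j\le J}\chi(v_j/e_j)$, which does not depend on $i$. We always have $A_i\ge\bar A-\delta$. If $J=r$, also $A_i\le\bar A+\delta$. If $J<r$, then $\bar A=1\ge A_i$. Every $A_i$ is therefore within $\delta$ of $\bar A$. ∎

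### Proof of Theorem 1

Since $\mathcal E_n\le1$ and $\mathcal E_n$ does not increase with $n$, it suffices to treat large $n$. Rules with error $\varepsilon$ satisfy $D\le\varepsilon$ everywhere and $M(q)-M(p)\ge1-2\varepsilon$.

*Case (a).* Take $\beta=0$ and $k=n^{1/(2r)}$, so that $e_0=n^{-1/2}$ and $e_1=ke_0$. By Eq. 1, the rules of Lemma 6 have expected disagreement at most $C/k$. Their errors at $p$ and $q$ are at most $\Pr(\xi>c_1e_1)\le C/k$.

If the sensors are fallible, Lemma 4 applies to each of the at most $Ck$ steps in Lemma 5(a). Hence $1-2\varepsilon\le Ck\varepsilon$ for any rules.

*Case (c).* Apply Lemma 4 along one fixed chain to obtain $1-2\varepsilon\le C\varepsilon$.

*Case (b), lower bound.* Take $l=\lceil\log_2(4n)\rceil$ in Lemma 5(b). The laws of all the looks under $u_l$ and $u$ differ in total variation by at most $n2^{-l}\le1/4$. Hence $M(q_l)-M(p_l)\ge1/2-2\varepsilon$. At most $C\log n$ exact steps lead from $p_l$ through $z$ to $q_l$, so Lemma 4 gives $\varepsilon\ge c/\log n$.

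*Case (b), upper bound.* By Lemma 3, after exchanging $p$ and $q$ if necessary, the set $T=T(p)$ satisfies one of two alternatives:

- $q$ is not supported in $T$. Put $f=0$.
- $q$ is supported in $T$, but $q-p\notin V(T)$. Choose $f$ calibrated on $T$ with $f\cdot p=0$ and $f\cdot q=1$, and extend it by zero.

Let $f_i\in U_i$ equal $f$ on $T$. Let $g_i\in U_i$ be nonnegative and vanish exactly on $T$. Set $t=n^{-1/4}$ and

$$
\Gamma(s)=\min\Big\{1,\ \frac{\log(\max\{s,t\}/t)}{\log(1/\sqrt t)}\Big\},\qquad A_i=\max\{\Gamma(\hat g_i),\ \chi(\hat f_i)\}.
$$

By Eq. 1, the event $\xi>t$ has probability at most $Ce^{-c\sqrt n}$. Suppose that $\xi\le t$, and let $\mu=w(X\setminus T)$. Since $c\mu\le g_i\cdot w\le C\mu$, the numbers $\max\{\hat g_i,t\}$ and $\max\{\mu,t\}$ differ by at most a constant factor. Thus

$$
|\Gamma(\hat g_i)-\Gamma(\mu)|\le C/\log n.
$$

If $\mu\le\sqrt t$, then $|\hat f_i-f\cdot w|\le C\sqrt t$. Otherwise $\Gamma(\mu)=1$. In both cases $A_i$ is within $C/\log n$ of $\max\{\Gamma(\mu),\chi(f\cdot w)\}$. This number is the same for all members. It is $0$ at $p$ and, for large $n$, $1$ at $q$.

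*Computation.* Each $S_j$ is found by maximizing each coordinate over $F_j$. The proof of Lemma 3 finds $T(p)$ and $T(q)$ by linear programs of the same kind. Each process has at most $|X|$ rounds. ∎

### Proof of Theorem 2

For finite $r$, take

$$
k=\min\big\{\eta^{(1+\beta)^{1-r}/2},\ n^{1/(2m)}\big\}.
$$

Eq. 2 gives $e_0=k^{-m}$ and $e_1^{-2\beta}=k^{2(1+\beta)^{r-1}-2}$. Consequently

$$
\Lambda=\eta/k^2,\qquad e_0\ge n^{-1/2},\qquad e_1^{2\beta}\ge1/\Lambda, \tag{3}
$$

and at least one of the two inequalities is an equality.

Also $m=\sum_{l=0}^{r-1}(1+\beta)^l\le r(1+\beta)^{r-1}$ and $e_1=k^{-m+(1+\beta)^{r-1}}$. Hence

$$
ne_1^2\ge n^{(1+\beta)^{r-1}/m}\ge n^{1/r}\ge n^{1/|X|}.
$$

*Part (a).* For each ordered pair $\varphi\ne\varphi'$, let $A_i^{\varphi\varphi'}$ be the test of Lemma 6 with $p=b(\varphi)$ and $q=b(\varphi')$.

If $r=\infty$, use instead $A_i^{\varphi\varphi'}=\chi(\hat g_i)$, where (B2) supplies a reading with $g_i\cdot p=0$ and $g_i\cdot q=1$. This test has properties 1–3 with $k=e_0=e_1=1$, the third being a consequence of the first. Eq. 3 and the bound on $ne_1^2$ also hold with these values.

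Member $i$ plays

$$
a_i=\sum_{\varphi}\varphi\,\tau_{i\varphi},\qquad \tau_{i\varphi}=1-\max_{\varphi'\ne\varphi}A_i^{\varphi\varphi'} .
$$

Fix the true type $\varphi$, and put $\rho=\|w-b(\varphi)\|$ and $h=\rho+\xi$. If $h\le c_1$, property 2 makes $\tau_{i\varphi'}=0$ for every $\varphi'\ne\varphi$. Property 3 then gives

$$
|a_i-a_{i'}|\le (C/k)(1+\xi/e_0)\,h^\beta .
$$

If $h>c_1$, the same bound follows from property 3 for all pairs, because distances and $\xi$ are bounded. If $h\le c_1e_1$, properties 1 and 2 give $a_i=\varphi$ for every member.

Actions are bounded, and Eq. 3 gives $1\le C\Lambda h^{2\beta}$ whenever $h>c_1e_1$. The realized loss is therefore at most

$$
C\Lambda\,(1+\xi/e_0)^2\,h^{2\beta}\,\mathbf 1\{h>c_1e_1\}.
$$

If $\xi\le\rho$, then $h\le2\rho$. Otherwise the indicator requires $\xi>c_1e_1/2$. Take expectations, using Eq. 1, the Cauchy–Schwarz inequality, (B1) and $\Lambda\le\eta$. For every $w$ this yields

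$$
L(w,\varphi)\le C_1\Lambda\,d(w,\varphi)+\delta,\qquad \delta=C\eta\exp(-cn^{1/|X|}),
$$

with $\delta=0$ when $n=\infty$.

Both $L$ and $d$ are continuous in $w$, so best responses exist. Any best response satisfies $L-\theta d\ge L(b(\varphi),\varphi)\ge0$. If $\theta\ge2C_1\Lambda$, it follows that

$$
L\le\theta d/2+\delta\le L/2+\delta .
$$

Thus $\theta d\le L\le2\delta$, which proves all of (a).

*Part (b).* Suppose a policy has expected loss $\varepsilon$ against some best response. Each type's optimal payoff is at most the loss it inflicts, which is at most $C\varepsilon$. Hence, for every $w$ and $\varphi$,

$$
L(w,\varphi)\le C\big(\varepsilon+\theta\|w-b(\varphi)\|^{2\beta}\big).
$$

Choose types $\varphi_p\ne\varphi_q$ whose favorites $p,q$ have depth $r$. By (B3), fix an observation of member 1 that is possible under both. For each $u\in\{p,q\}$, extend it to a profile of observations having positive probability under $\varphi_u$.

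Freezing these observations gives two profiles of rules in which member 1 behaves identically. They share one function $M$, and we denote their disagreements by $D_p$ and $D_q$. The last display gives

$$
|M(w)-\varphi_u|+\sqrt\eta\,D_u(w)\le C\big(\sqrt\varepsilon+\sqrt\theta\,\|w-u\|^\beta\big). \tag{4}
$$

Put $\gamma=\sqrt\varepsilon+\sqrt{\theta/\Lambda}$. We show that $|\varphi_p-\varphi_q|\le C\gamma$. This forces $\varepsilon\ge c$ once $\theta/\Lambda$ is small enough.

Suppose $r$ is finite, and follow the path of Lemma 5(a). Consider a leg of level $j$ that stays within $Ce_j$ of $u$. By Eq. 3, $e_j^\beta\ge\Lambda^{-1/2}$, so along this leg the right side of Eq. 4 is at most $C\gamma\sqrt\Lambda\,e_j^\beta$. Therefore

$$
D_u\le C\gamma\,e_j^\beta/k=C\gamma\,e_{j-1}/e_j .
$$

The leg has at most $Ce_j/e_{j-1}$ steps. Whenever Lemma 4 applies to them, $M$ changes by at most $C\gamma$ along the leg. This covers every level $j\ge2$, and it covers level 1 if $e_0=n^{-1/2}$.

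If instead $e_0>n^{-1/2}$, then $e_1^{2\beta}=1/\Lambda$. Eq. 4 then places $M$ within $C\gamma$ of $\varphi_u$ at both ends of a leg of level 1, with the same conclusion.

Summing over the $2r-1$ legs gives $|M(p)-M(q)|\le C\gamma$. Eq. 4 at $p$ and at $q$ now gives the claim.

Finally, suppose $r=\infty$, so that $\Lambda=\eta$. Let $J\ge0$ be the least integer with $2^{-J\beta}\le\eta^{-1/2}$, and use Lemma 5(b). Eq. 4 gives $|M(u_J)-\varphi_u|\le C\gamma$. For $l<J$, it gives $D_u\le C\gamma2^{-l\beta}$ on the boundedly many steps between $u_{l+1}$ and $u_l$. Apply Lemma 4 and sum the geometric series. The result is $|M(z)-\varphi_u|\le C\gamma$ for both $u=p$ and $u=q$, and the claim follows. ∎

## References

1. Sun Tzu, *The Art of War*, L. Giles, Transl. (Luzac, 1910), chap. I.
2. G. Falco, How a group that cannot communicate knows itself by its enemy. arXiv:2610.40835 (2026).
3. R. J. Aumann, Agreeing to disagree. *Ann. Stat.* 4, 1236–1239 (1976).
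4. A. Rubinstein, The electronic mail game: Strategic behavior under "almost common knowledge." *Am. Econ. Rev.* 79, 385–391 (1989).
5. G. Varghese, N. A. Lynch, A tradeoff between safety and liveness for randomized coordinated attack. *Inf. Comput.* 128, 57–71 (1996).
6. A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Narayanan, S. Silwal, On the structure of replicable hypothesis testers. arXiv:2507.02842 (2025).
7. M. W. Cripps, J. C. Ely, G. J. Mailath, L. Samuelson, Common learning. *Econometrica* 76, 909–933 (2008).
8. M. Frick, R. Iijima, Y. Ishii, Learning efficiency of multiagent information structures. *J. Polit. Econ.* 131, 3377–3414 (2023).
9. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell, "Reproducibility in learning" in *Proceedings of the 54th ACM Symposium on Theory of Computing* (ACM, 2022).
10. N. Sangwan, V. Narayanan, V. M. Prabhakaran, Consensus capacity of noisy broadcast channels. arXiv:2205.06073 (2022).
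11. J. M. Borwein, H. Wolkowicz, Facial reduction for a cone-convex programming problem. *J. Aust. Math. Soc. Ser. A* 30, 369–380 (1981).
12. J. F. Sturm, Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 1228–1248 (2000).
13. E. Fraca, S. Haddad, Complexity analysis of continuous Petri nets. *Fundam. Inform.* 137, 1–28 (2015).
14. H. S. Witsenhausen, On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 100–113 (1975).
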